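# *Lift-Prox-VR*: Exact Linear Convergence in Byzantine-Resilient Decentralized Composite Optimization under Minimal Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient Byzantine-resilient algorithms for decentralized composite optimization are usually guaranteed to reach only an error ball around the solution. This paper shows how to remove the ball. There are $m$ agents, at most $b$ of them Byzantine, with smooth strongly convex finite-sum losses and a shared nonsmooth term $g$. An instance is redundant if its solution survives the deletion of any $b$ reliable agents. When $g=0$, redundancy lets every agent solve the problem alone. When $g$ is nonsmooth, it allows arbitrarily heterogeneous gradients, and the known exact algorithm enumerates subsets of agents.

We construct a resilient proximal operator and combine it with variance reduction. On redundant instances, the resulting framework converges linearly to the exact solution under every attack, for every condition number and every $b\le m-2$. It runs in polynomial time if $g$ is nondegenerate at the solution, which covers all separable regularizers and smooth constraints with independent active gradients. Without redundancy, its error depends only on the heterogeneity that $g$ does not absorb, and is minimax optimal in this quantity up to a constant. The redundancy level and the network condition are both sharp. For degenerate $g$, exponentially many proximal calls can be necessary, even at condition number one.

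## I. Introduction

### A. Literature Review

In decentralized composite optimization, each agent holds a smooth loss, and all agents share a nonsmooth regularizer or constraint. Hu et al. [1] studied this problem in the presence of Byzantine agents, which may send arbitrary messages. Their framework *Prox-DBRO-VR* combines the norm penalty of [2], [3] with proximal steps and variance reduction (VR). It reaches an error ball at a linear rate, and they identify the lack of exact convergence under attack as its remaining defect. The follow-up [4] has the same limitation and attributes it to the impossibility of identifying the attackers.

Robust aggregation has also been combined with VR [5], [6], sparse communication [7] and acceleration [8], [9]. With heterogeneous data, the resulting error bounds contain a term proportional to the variance of the reliable gradients. Such a term is unavoidable in the worst case [10], [11].

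A second line of work seeks exact convergence. Gupta and Vaidya [12] identified the relevant condition, called $2f$-redundancy. For general costs, the algorithm known under this condition collects all cost functions and solves a problem for each of exponentially many subsets of agents [13, Theorem 2].

The efficient algorithms of [14], [15] treat differentiable costs, for which redundancy makes the solution a minimizer of every local cost. They require only the average cost to be strongly convex. Their guarantees cover Byzantine fractions of order $1/\kappa^2$ and $1/(\kappa\sqrt n)$, respectively, where $\kappa$ is the condition number and $n$ the dimension. The method of [16] uses vector consensus of Tverberg type, whose requirements grow with $n$.

### B. Motivations

In the model of [1], every local loss is strongly convex. If $g=0$, a redundant instance therefore needs no communication at all.

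A nonsmooth term changes this. Optimality only asks the negative average gradient to lie in a subdifferential, which may be a large set. An instance can then be redundant although its gradients differ widely and no agent's own minimizer is the solution (Section V). Error bounds based on gradient variance miss this effect, and arguments based on a common minimizer do not apply. We ask whether such instances can be solved exactly and efficiently.

### C. Contributions

1. We introduce a resilient proximal operator that returns a separate point and weight for each agent. It is defined by a convex problem and satisfies a monotonicity inequality in which no Byzantine message appears (Lemma 2).

2. The resulting framework, *Lift-Prox-VR*, converges linearly to the exact solution of every redundant instance (Theorem 1 and Corollary 1). For nondegenerate $g$, it runs in polynomial time. To our knowledge, it is the first polynomial-time exact method for this class that needs neither a common local minimizer nor a bound on the Byzantine fraction in terms of $\kappa$ or $n$.

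3. We show that the redundancy level, the network condition and the error on non-redundant instances are optimal, the last up to a constant (Theorem 2). We also show that nondegeneracy cannot be dropped from the polynomial-time guarantee (Theorem 3).

The method uses more resources than [1]: a known bound $b$, relayed messages, and a convex program in each iteration. Theorem 2 shows that the bound and the connectivity needed for relaying are unavoidable.

### D. Organization

Section II gives the model and a lifted formulation. Section III develops the algorithms, and Section IV states their guarantees and the lower bounds. Section V discusses two cases, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Basic Notation

| Symbol | Meaning |
|---|---|
| $\lVert x\rVert$, $[x]_j$ | Euclidean norm and $j$-th coordinate of $x$ |
| $a_S$ | average of a family $(a_i)$ over a nonempty set $S$; also used for functions |
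| $1_S$ | zero-one indicator vector of $S$ |
| $\iota_P$ | function equal to $0$ on $P$ and $+\infty$ elsewhere |
| $\partial g$, $\operatorname{conv}$ | subdifferential and convex hull |

### B. Problem Statement

The set $\mathcal V$ of $m$ agents consists of reliable agents $\mathcal R$ and Byzantine agents $\mathcal B$. The agents know an integer $b$ with $|\mathcal B|\le b$ and $1\le b\le m-2$. Byzantine agents may collude. They know all data and all past events, but not future random draws. The reliable agents seek

$$
x^*=\arg\min_{x\in\mathbb R^n}\ f_{\mathcal R}(x)+g(x),\qquad f_i=\frac1{q_i}\sum_{l=1}^{q_i}f_i^l .\tag{1}
$$

**Assumption 1 (Objectives).**

a) For $i\in\mathcal R$, the function $f_i$ is $\mu$-strongly convex, each $\nabla f_i^l$ is $L$-Lipschitz, and $q_i\le q$.

b) The shared term is given as $g=\sum_{j=1}^J g_j$, where $g$ and all $g_j$ are proper, closed and convex. The choice $J=1$ is allowed.

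c) The agents know $\mu$, $L$, $q$ and a number $M>0$ that bounds $\|x^*\|^2$, all $g_j(x^*)$, and all $\|\nabla f_i(0)\|^2/L^2$, $i\in\mathcal R$, from above.

**Assumption 2 (Network).** The network is synchronous, undirected and known. Any two non-adjacent agents are joined by $2b+1$ internally disjoint paths.

**Remark 1.** A message to a non-neighbor is sent along all $2b+1$ paths and decoded by majority [17]. Any two reliable agents therefore communicate without error. The number $M$ enters the complexity only through its logarithm.

Throughout,

$$
\kappa=L/\mu,\qquad \nu=\max\{m-2b,1\},\qquad \bar b=\min\{b,|\mathcal R|-1\}.
$$

Since $|\mathcal R|\ge m-b\ge2$, we have $\bar b\ge1$ and $|\mathcal R|-\bar b\ge\nu$.

### C. Redundancy and Residual Heterogeneity

Fix a reliable agent $o$, and define

$$
\mathfrak T=\{T\subseteq\mathcal V: o\in T,\ |\mathcal V\setminus T|\le b\},\qquad
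\mathfrak S=\{S\subseteq\mathcal R: o\in S,\ |\mathcal R\setminus S|\le b\}.
$$

The family $\mathfrak T$ lists the sets that agent $o$ must regard as candidates for $\mathcal R$. Note that $\mathcal R\in\mathfrak T$, and that $\mathcal R\cap T\in\mathfrak S$ for all $T\in\mathfrak T$.

A family of vectors $(a_i)_{i\in\mathcal R}$ is *absorbed* if

$$
-a_S\in\partial g(x^*)\quad\text{for all }S\in\mathfrak S.\tag{2}
$$

The instance is *redundant at $o$* if $(\nabla f_i(x^*))$ is absorbed. Equivalently, $x^*$ minimizes $f_S+g$ for all $S\in\mathfrak S$. The instance is *redundant* if this holds at every reliable agent. For $|\mathcal B|=b<m/2$, this is the $2f$-redundancy of [12] for the costs $f_i+g$. For $|\mathcal B|<b$, it is weaker.

A family is *strongly absorbed* if it tolerates the deletion of $\bar b$ copies of any one member:

$$
-\frac{|\mathcal R|\,a_{\mathcal R}-\bar b\,a_i}{|\mathcal R|-\bar b}\in\partial g(x^*)\quad\text{for all }i\in\mathcal R.\tag{3}
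$$

The *residual heterogeneity* at $o$ is

$$
\zeta_g^2=\min\Big\{\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\|\nabla f_i(x^*)-a_i\|^2:\ (a_i)\text{ is absorbed},\ a_{\mathcal R}=\nabla f_{\mathcal R}(x^*)\Big\}.\tag{4}
$$

Let $\bar\zeta_g^2$ be the same minimum over strongly absorbed families. Both feasible sets are closed and contain the constant family. Hence both minima are attained and are at most the usual heterogeneity

$$
\zeta^2=\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\|\nabla f_i(x^*)-\nabla f_{\mathcal R}(x^*)\|^2 .
$$

Moreover, $\zeta_g=0$ exactly when the instance is redundant at $o$.

The next assumption is needed only for computational efficiency.

**Assumption 3 (Nondegeneracy).** We have $\partial g(x^*)=\sum_j\partial g_j(x^*)$. Each $\partial g_j(x^*)$ has dimension at most one, and the directions of the one-dimensional ones are linearly independent.

**Remark 2.** Assumption 3 always holds for coordinate-separable $g$, such as the 1-norm used in [1] and box constraints. It holds for $\|Ax\|_1$ when $A$ has independent rows, and for the probability simplex. It also holds for smooth convex inequalities and affine equalities whose active gradients at $x^*$ are linearly independent. Strict complementarity is not required.

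### D. Problem Reformulation

We first make the nonsmooth term linear. Define the compact convex set

$$
\mathcal C=\{c=(x,t_0,\dots,t_J):\ \|x\|^2\le t_0\le M,\ \ g_j(x)\le t_j\le M\text{ for }j\ge1\}\tag{5}
$$

and the function $h(c)=\frac\mu2t_0+\sum_{j\ge1}t_j$. The set $\mathcal C$ contains

$$
c^*=(x^*,\|x^*\|^2,g_1(x^*),\dots,g_J(x^*)).
$$

The strong convexity has been moved into $h$. Accordingly, we set $F_i^l(x)=\nabla f_i^l(x)-\mu x$ and $F_i(x)=\nabla f_i(x)-\mu x$. Each $F_i$ is monotone, and each $F_i^l$ is $2L$-Lipschitz.

Let $\mathcal K=\{w(1,c):w\ge0,\ c\in\mathcal C\}$, a closed convex cone. For an affine map $\ell$ on $\mathcal C$, write $\ell[w(1,c)]=w\,\ell(c)$. The map $\ell[\cdot]$ is linear.

A pair $(T,c)\in\mathfrak T\times\mathcal C$ is a guess of the reliable set and the solution. Mixtures of guesses form the set

$$
\mathcal Z^{\rm mix}=\operatorname{conv}\big\{\big([1_T]_i\,(1,c)\big)_{i\in\mathcal V}:\ T\in\mathfrak T,\ c\in\mathcal C\big\}.\tag{6}
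$$

It is contained in the compact convex set

$$
\mathcal Z=\Big\{(z_i)_{i\in\mathcal V}:\ w_o=1,\ \ z_i\in\mathcal K,\ \ z_o-z_i\in\mathcal K\ \ \forall i,\ \ bz_o-\sum_{i\in\mathcal V}(z_o-z_i)\in\mathcal K\Big\},\tag{7}
$$

where $w_i$ is the first coordinate of $z_i$.

For $z\in\mathcal Z$, we have $w_i\in[0,1]$. We write $z_i=w_i(1,c_i)$, with $c_i=c_o$ if $w_i=0$, and let $p_i$ be the $x$-part of $c_i$. In a mixture, $w_i$ is the probability that $i\in T$, and $p_i$ is the mean guess of the solution given that $i\in T$.

**Remark 3.** The set $\mathcal Z$ is a first-level lift in the sense of [18], [19]. Lifted membership variables and their conditional means are also used in list-decodable estimation [20], [21].

## III. Algorithm Development

### A. Connection to Existing Work

Two standard mechanisms fail to be exact even on redundant instances.

For the norm penalty of [1], take $n=1$, $g=0$ and $f_i=x^2/2$, and let the Byzantine agents send large values. With step-size $\alpha$ and penalty $\phi$, the sum $\Sigma_k$ of the reliable iterates obeys $\Sigma_{k+1}=(1-\alpha)\Sigma_k+\alpha\phi E$, where $E$ counts the links between $\mathcal R$ and $\mathcal B$. Its limit is $\phi E$, although $x^*=0$.

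For gradient screening, take $m=3$, $b=1$ and $g=0$. Let the two reliable agents hold quadratics with common minimizer $(-1,-1)$ and Hessians $\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$. Their gradients at the origin are $(1,0)$ and $(0,1)$. If the third agent reports zero, the coordinate-wise median is zero, and the iteration never leaves the origin.

Our method instead compares two guesses $(T,c)$ and $(T',c')$ using only the agents in $T\cap T'$. If one guess is $(\mathcal R,c^*)$, all these agents are reliable, and redundancy says that they jointly prefer $x^*$. We then choose a mixture that loses no such comparison on average. This last idea parallels maximal lotteries in social choice [22].

### B. A Resilient Proximal Operator

Given messages $y=(y_i)_{i\in\mathcal V}$ and a step-size $\alpha>0$, define for $z,z'\in\mathcal Z$

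$$
\Phi_y(z,z')=\sum_{i\in\mathcal V}w_iw_i'\Big(\langle p_i-y_i,\ p_i'-p_i\rangle+\alpha\big(h(c_i')-h(c_i)\big)\Big).\tag{8}
$$

Let the *search set* $\mathcal Y$ be either $\mathcal Z$ or $\mathcal Z^{\rm mix}$. We call $z\in\mathcal Y$ an *$\eta$-resilient proximal point* of $y$ if

$$
\Phi_y(z,z')\ge-\eta\quad\text{for all }z'\in\mathcal Y .
$$

If one sets $b=0$ and $\eta=0$, all $p_i$ coincide. The condition then describes an ordinary proximal step from the mean of the $y_i$.

### C. A General Algorithmic Framework

Every agent hosts one session, and all agents take part in all $m$ sessions. The sessions use separate variables and independent random draws, so a Byzantine host affects only its own session. Algorithm 1 describes the session of agent $o$.

**Algorithm 1: *Lift-Prox-VR* (session of host $o$).**

**Input:** $\tau\in(0,1]$, the parameters in (11), and a search set $\mathcal Y$.

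**Initialize:** $\hat x_0=0$, and $x_{i,0}=u_{i,0}^l=0$ for all $i$ and $l$.

**For** $k=0,1,\dots$:

1. Each agent $i$ computes
$$
\bar x_{i,k}=(1-\tau)x_{i,k}+\frac{\tau}{q_i}\sum_l u_{i,k}^l,\qquad
y_{i,k}=\bar x_{i,k}-\frac{\alpha}{q_i}\sum_l F_i^l(u_{i,k}^l)\tag{9}
$$
and sends $y_{i,k}$ to the host.

2. The host replaces by $0$ any message that is missing or has norm above $5\sqrt M$. It computes an $\eta_k$-resilient proximal point and sends $(w_i,p_i,p_o)$ to each agent $i$. It sets $\hat x_{k+1}=(1-\theta)\hat x_k+\theta p_o$.

3. Each agent $i$ then draws $s$ uniformly from $\{1,\dots,q_i\}$ and computes
$$
\begin{aligned}
v_{i,k}&=p_i-\alpha\big(F_i^s(p_i)-F_i^s(u_{i,k}^s)\big),\\
x_{i,k+1}&=(1-\theta)\big((1-w_i)\bar x_{i,k}+w_iv_{i,k}\big)+\theta p_o .
\end{aligned}\tag{10}
$$

4. Each agent refreshes its table. Every entry becomes $u_{i,k+1}^l=x_{i,k}$ with marginal probability $\tau$, and is otherwise unchanged.

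**Output of agent $o$:** $\hat x_k$.

The parameters are

$$
\alpha=\min\Big\{\frac{\sqrt\tau}{4L},\frac\tau\mu\Big\},\qquad
\rho=\frac{\nu\alpha\mu}{15m},\qquad \theta=3\rho,\qquad
\eta_k=\rho M\Big(1-\frac\rho2\Big)^k.\tag{11}
$$

### D. *Lift-Prox-SAGA* and *Lift-Prox-LSVRG*

Take $\tau=1/q$. *Lift-Prox-SAGA*, modeled on [23], refreshes the sampled entry with probability $q_i/q$. *Lift-Prox-LSVRG*, modeled on [24], refreshes all entries together with probability $1/q$, so it stores only one reference point. After one initial pass, both use $\mathcal O(1)$ component gradients per agent and iteration in expectation. Treating each $f_i$ as a single component gives a deterministic method with $q=1$.

**Remark 4.** Steps (9) and (10) adapt the forward-backward-forward method [25] and its VR version [26]. The order matters here. The sample is drawn after the weights are fixed, so the attacker cannot correlate $w_i$ with the sampling noise. The term $\theta p_o$ lets an agent make progress even when it receives weight zero.

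## IV. Convergence Analysis

We treat three cases together. Each specifies a search set and an error parameter $\sigma$. Cases I and II are two guarantees for the same algorithm.

| Case | Search set $\mathcal Y$ | Extra condition on $g$ | $\sigma$ |
|---|---|---|---|
| I | $\mathcal Z$ | Assumption 3 | $\zeta_g$ |
| II | $\mathcal Z$ | none | $\bar\zeta_g$ |
| III | $\mathcal Z^{\rm mix}$ | none | $\zeta_g$ |

Running times refer to the standard real-number oracle model. The set $\mathcal C$ is given by a separation oracle, its affine hull, and two concentric balls in that hull. The balls have radii $D_0\le1\le D_1$, and $\mathcal C$ lies between them. For finite-valued $g_j$, values and subgradients supply the separation oracle.

### A. Auxiliary Results

Assumptions 1 and 2 hold throughout this subsection.

**Proposition 1 (Existence and computation).** For every $y$ and either search set, a $0$-resilient proximal point exists. Suppose that $\mathcal Y=\mathcal Z$, that all $\|y_i\|\le5\sqrt M$, and that $\eta\in(0,1]$. Then an $\eta$-resilient proximal point can be computed in time polynomial in $m$, $n$, $J$ and $\log\frac{(1+\alpha+M)D_1}{D_0\eta}$.

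*Proof.* See Appendix A.

**Lemma 1 (Absorption).** Let $(a_i)$ be absorbed in Cases I and III, and strongly absorbed in Case II. Define

$$
\ell_i(c)=\sum_{j\ge1}t_j-g(x^*)+\langle a_i,x-x^*\rangle .\tag{12}
$$

Then $\sum_{i\in\mathcal R}\ell_i[z_i]\ge0$ for every $z\in\mathcal Y$.

*Proof.* See Appendix B.

**Lemma 2 (Resilient monotonicity).** Let $z$ be an $\eta$-resilient proximal point of $y$. For $i\in\mathcal R$, put

$$
\Lambda_i=\langle y_i+\alpha F_i(x^*)-p_i,\ p_i-x^*\rangle .
$$

In each case, whatever the Byzantine messages are,

$$
\sum_{i\in\mathcal R}w_i\Lambda_i\ \ge\ \frac{\alpha\mu\nu}{4}\|p_o-x^*\|^2-\frac{2\alpha\bar b\sigma^2}{\mu}-\eta .\tag{13}
$$

*Proof.* See Appendix C.

Let $\mathbb E_k$ denote expectation given the history up to and including Step 2 of iteration $k$.

**Lemma 3 (Local step).** Step 2 never alters a reliable message. For $i\in\mathcal R$, let

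$$
N_i=(1-\tau)\|x_{i,k}-x^*\|^2+\frac\tau{q_i}\sum_l\|u_{i,k}^l-x^*\|^2 .
$$

Then

$$
\mathbb E_k\|(1-w_i)\bar x_{i,k}+w_iv_{i,k}-x^*\|^2\le N_i-2w_i\Lambda_i .\tag{14}
$$

*Proof.* See Appendix D.

### B. Main Results

**Theorem 1 (Linear convergence).** Suppose that Assumptions 1 and 2 hold, and let $o$ be any reliable agent. In each of Cases I–III, for every attack and every $k\ge0$,

$$
\mathbb E\|\hat x_k-x^*\|^2\le4M\Big(1-\frac{\nu\alpha\mu}{30m}\Big)^k+\frac{120\,b}{\nu}\cdot\frac{\sigma^2}{\mu^2}.\tag{15}
$$

*Proof.* See Appendix E.

**Corollary 1 (Exact convergence in polynomial time).** Suppose that Assumptions 1–3 hold and the instance is redundant. Run either VR algorithm with $\mathcal Y=\mathcal Z$. Under every attack, the output of every reliable agent converges to $x^*$ almost surely. Its mean-square error is at most $\epsilon\in(0,M]$ after

$$
\mathcal O\Big(\frac m\nu\big(q+\kappa\sqrt q\big)\log\frac{4M}{\epsilon}\Big)
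$$

iterations, each of which takes polynomial time. With $\mathcal Y=\mathcal Z^{\rm mix}$, the convergence and the iteration bound hold without Assumption 3.

*Proof.* Here $\sigma=0$ and $1/(\alpha\mu)=\max\{4\kappa\sqrt q,q\}$, so (15) gives the iteration bound. It also gives $\mathbb E\sum_k\|\hat x_k-x^*\|^2<\infty$, which implies almost sure convergence. The time per iteration follows from Proposition 1, because $\log(1/\eta_k)$ grows linearly in $k$. ∎

**Remark 5.** If $b/m$ is bounded by a constant below $1/2$, then $m/\nu=\mathcal O(1)$. The iteration count is then no larger in order than the one given by [1, Theorem 2] for reaching its error ball, since $2\kappa\sqrt q\le q+\kappa^2$. Each agent does, however, serve $m$ sessions.

For any $g$, including the nuclear norm, Case II gives exact convergence in polynomial time whenever the gradients at $x^*$ satisfy (3). The algorithm needs no knowledge of $\sigma$ and does not have to identify an attacker.

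For separable $g$, the residual heterogeneity has an explicit bound.

**Corollary 2 (Separable terms).** Let $g(x)=\sum_j\varphi_j([x]_j)$. Let $\zeta_j^2$ be the variance of $[\nabla f_i(x^*)]_j$ over $i\in\mathcal R$. Let $\Delta_j\in[0,\infty]$ be the largest radius of an interval that is centered at $-[\nabla f_{\mathcal R}(x^*)]_j$ and contained in $\partial\varphi_j([x^*]_j)$. Then

$$
\zeta_g^2\le\sum_{j=1}^n\max\big\{\zeta_j-\Delta_j\sqrt{\nu/b},\ 0\big\}^2 .\tag{16}
$$

*Proof.* Let $\omega_j$ be the largest number in $[0,1]$ with $\omega_j\zeta_j\sqrt{b/\nu}\le\Delta_j$. Set

$$
[a_i]_j=(1-\omega_j)[\nabla f_{\mathcal R}(x^*)]_j+\omega_j[\nabla f_i(x^*)]_j .
$$

Take $S\in\mathfrak S$. The variance between the groups $S$ and $\mathcal R\setminus S$ is at most the total variance, and $|S|\ge\nu$. Therefore

$$
\big|[a_S-a_{\mathcal R}]_j\big|\le\omega_j\zeta_j\sqrt{|\mathcal R\setminus S|/|S|}\le\Delta_j .
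$$

So $(a_i)$ is feasible in (4), with value $\sum_j(1-\omega_j)^2\zeta_j^2$. ∎

### C. Lower Bounds

The following bounds apply to all algorithms, including randomized ones. Parts a), b) and c) of Theorem 2 adapt the indistinguishability arguments of [12], of [10], [11], and of [17], respectively.

**Theorem 2 (Sharpness).** The following statements hold already for $n=1$ and $\kappa=1$.

a) No algorithm, even on the complete network, converges to $x^*$ under all attacks on all instances whose solution survives the deletion of any $b-1$ reliable agents.

b) For every $\sigma>0$ and every algorithm, there are an instance, an attack and a reliable agent $o$ with $\zeta_g=\sigma$ such that the output of $o$ has mean-square error at least $b\sigma^2/(4\nu\mu^2)$.

c) If the network violates the path condition in Assumption 2, no algorithm converges to $x^*$ at all reliable agents, under all attacks, on all redundant instances.

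*Proof.* See Appendix F.

**Theorem 3 (Degenerate terms).** Let $m\ge4b$. There is a family of redundant instances with $n=m$, $\kappa=1$, and $g$ the indicator of a polytope, with the following property.

Suppose that an algorithm accesses $g$ only through its proximal operator and makes at most $K$ calls in total when all agents follow it. Suppose also that, on every instance of the family and under every attack, all reliable outputs lie within $1/2$ of $x^*$ with probability at least $2/3$. Then

$$
K\ge\frac16\binom mb\Big/\binom{2b}b\ge\frac16\Big(\frac m{2b}\Big)^b .
$$

*Proof.* See Appendix G.

**Remark 6.** For an indicator, one proximal call also answers a membership or separation query. By Case III, the instances in Theorem 3 need only few gradients and messages. Their difficulty lies in computing with the shared term.

## V. Case Studies

Both cases are analytical. We report no numerical experiments.

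**No common minimizer.** Let $\mathcal R=\{1,\dots,n\}$ with $n\ge b+2$, and let $g$ be the indicator of the nonnegative orthant. Take

$$
f_i(x)=\tfrac12x^\top H_ix+\sum_j[x]_j-(n-b)[x]_i,\qquad \mu I\preceq H_i\preceq LI .
$$

For $S\in\mathfrak S$, every coordinate of $\sum_{i\in S}\nabla f_i(0)$ is at least $|S|-(n-b)\ge0$. So $x^*=0$ and the instance is redundant. Yet $[\nabla f_i(0)]_i<0$, so $x^*$ minimizes none of the functions $f_i+g$. The usual heterogeneity is $\zeta^2=(n-b)^2(1-1/n)$, while Corollary 1 gives zero limiting error.

**Sparse learning and box constraints.** For $g=\beta\|x\|_1$, every zero coordinate of $x^*$ has $\Delta_j=\beta-|[\nabla f_{\mathcal R}(x^*)]_j|$. Suppose that these margins are at least $\zeta_j\sqrt{b/\nu}$. Then only the support of $x^*$ contributes to (16), whatever the ambient dimension is.

For a box constraint with a vertex solution, $\Delta_j=|[\nabla f_{\mathcal R}(x^*)]_j|$, and the same margin condition gives exact convergence. When the inequalities are strict, they persist under small changes of the data.

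## VI. Conclusion

A shared nonsmooth term can make exact Byzantine resilience compatible with heterogeneous data. *Lift-Prox-VR* attains it at a linear rate under sharp redundancy and network conditions. It runs in polynomial time for nondegenerate terms, whereas degenerate terms can require exponentially many proximal calls. The host's convex program is much more expensive than a norm-penalty step, and we do not claim that the iteration count is optimal. Cheaper solvers and accelerated rates remain open.

## Appendix

### A. Proof of Proposition 1

**Part I: Existence.** Put $P_i=w_ip_i$, which is linear in $z$. The $i$-th term of (8) equals

$$
\langle P_i-w_iy_i,P_i'\rangle+w_i'\langle y_i,P_i\rangle-w_i'\frac{\|P_i\|^2}{w_i}+\alpha\big(w_ih[z_i']-w_i'h[z_i]\big),
$$

with $0/0=0$. The function $\|P_i\|^2/w_i$ is convex. It lies in $[0,Mw_i]$, so it is also continuous on $\mathcal K$. Hence $\Phi_y$ is continuous, concave in $z$ and linear in $z'$.

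For a continuous concave-convex function on compact convex sets, maximum and minimum can be exchanged [27]. Since $\Phi_y(z',z')=0$,

$$
\max_{z\in\mathcal Y}\min_{z'\in\mathcal Y}\Phi_y(z,z')=\min_{z'\in\mathcal Y}\max_{z\in\mathcal Y}\Phi_y(z,z')\ge0 .
$$

**Part II: Geometry of $\mathcal Z$.** Use orthonormal coordinates on the affine hull of $\mathcal C$, with origin at the center of the two balls. Write $z_i=(w_i,Z_i)$. Then

$$
\{\|Z\|\le D_0w\}\subseteq\mathcal K\subseteq\{\|Z\|\le D_1w\}.
$$

A point outside the outer cone is separated by that cone. Any other nonzero point is tested by querying $Z/w$. So $\mathcal Z$ has a separation oracle that uses at most $2m+1$ calls.

Inside the hyperplane $w_o=1$, the set $\mathcal Z$ has diameter at most $3D_1\sqrt m$. It contains the ball of radius $r=D_0/(8m)$ around the point with all $Z_i=0$ and $w_i=1-1/(2m)$ for $i\ne o$. To see this, consider on that ball the vectors

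$$
z_i,\qquad z_o-z_i\ \ (i\ne o),\qquad bz_o-\sum_i(z_o-z_i).
$$

Their first coordinates are at least $1/2$, $1/(4m)$ and $3/8$. Their remaining parts have norms at most $r$, $2r$ and $3mr$. All of them therefore lie in the inner cone.

**Part III: Computation.** We use two facts about the ellipsoid method in dimension $N$ [28, Lemma 2.3 and Theorem 2.4]:

- A central cut multiplies the volume by at most $e^{-1/(2N)}$.
- On a convex body with a separation oracle, the method finds a feasible approximate minimizer of a linear function. Its time is polynomial in $N$, the logarithm of the ratio of outer to inner radius, and the logarithm of the ratio of the function's range to the accuracy.

Let $\psi(z)=\min_{z'\in\mathcal Z}\Phi_y(z,z')$. This function is concave, and its maximum is nonnegative. Using $\alpha\mu\le1$, we have

$$
|\Phi_y|\le\Gamma:=m\big(12M+D_1(1+2\alpha J)\big).
$$

Shrink $\mathcal Z$ toward a maximizer of $\psi$ by the factor $\eta/(2\Gamma)$. This shows that the target set $\{z\in\mathcal Z:\psi(z)\ge-\eta/2\}$ contains a ball of radius $r\eta/(2\Gamma)$.

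Run the ellipsoid method from a ball containing $\mathcal Z$, and treat each center $z$ as follows.

- If $z\notin\mathcal Z$, cut with the separation oracle.
- If $z\in\mathcal Z$ and some $w_i=0$, cut with $w_i\ge0$.
- Otherwise, compute $z'\in\mathcal Z$ with $\Phi_y(z,z')\le\psi(z)+\eta/2$. If $\Phi_y(z,z')\ge-\eta/2$, return $z$, which satisfies $\psi(z)\ge-\eta$. If not, cut with the gradient of $\Phi_y(\cdot,z')$ at $z$.

In the last situation, every target point has a larger value of the concave function $\Phi_y(\cdot,z')$ than $z$ has. So every cut keeps the target set. The volume bound forces termination within the stated time. ∎

### B. Proof of Lemma 1

Let $\ell$ be affine and nonnegative on $\mathcal C$, and let $z\in\mathcal Z$. By (7), the numbers $\ell[z_o-z_i]$ lie in $[0,\ell[z_o]]$, vanish for $i=o$, and sum to at most $b\,\ell[z_o]$. In particular,

$$
\sum_{i\in\mathcal R}\ell[z_o-z_i]\le\bar b\,\ell[z_o].\tag{17}
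$$

Also, $\sum_{j\ge1}t_j\ge g(x)$ on $\mathcal C$. So a function of the form (12), built from a vector $a$ with $-a\in\partial g(x^*)$, is nonnegative on $\mathcal C$.

**Case III.** By linearity, it suffices to consider the generator of (6) given by a pair $(T,c)$. With $S=\mathcal R\cap T\in\mathfrak S$, the sum equals $|S|\,\ell_S(c)$. This is nonnegative by (2).

**Case II.** Condition (3) gives $\bar b\,\ell_i\le|\mathcal R|\,\ell_{\mathcal R}$ on $\mathcal C$. Averaging over $i$ and using $\bar b<|\mathcal R|$ gives $\ell_{\mathcal R}\ge0$. By (17),

$$
\sum_{i\in\mathcal R}\ell_i[z_o-z_i]\le\frac{|\mathcal R|}{\bar b}\sum_{i\in\mathcal R}\ell_{\mathcal R}[z_o-z_i]\le|\mathcal R|\,\ell_{\mathcal R}[z_o]=\sum_{i\in\mathcal R}\ell_i[z_o].
$$

Rearranging proves the claim.

**Case I.** We first prove a scalar statement. Let $\ell$ be affine and nonnegative on $\mathcal C$. Let $(\gamma_i)_{i\in\mathcal R}$ be real numbers with $\gamma_S\ge0$ for all $S\in\mathfrak S$. Then

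$$
\sum_{i\in\mathcal R}\gamma_i\,\ell[z_i]\ge0\quad\text{for all }z\in\mathcal Z.\tag{18}
$$

If $\ell[z_o]=0$, all terms vanish. Otherwise, the vector $(\ell[z_o-z_i]/\ell[z_o])_{i\ne o}$ lies in the polytope $\{\xi\in[0,1]^{m-1}:\sum_i\xi_i\le b\}$. Because $b$ is an integer, this polytope has zero-one vertices. Hence $(\ell[z_i])_{i\in\mathcal V}$ is a nonnegative combination of the vectors $1_T$, $T\in\mathfrak T$. Each of these satisfies $\sum_{i\in\mathcal R\cap T}\gamma_i\ge0$, which proves (18).

We now decompose the $\ell_i$ into terms of this form. Write

$$
\partial g_j(x^*)=\{e_j+\lambda d_j:\lambda\in I_j\},
$$

where $I_j$ is an interval. For singletons, take $d_j=0$ and $I_j=\{0\}$. The nonzero $d_j$ are linearly independent by Assumption 3.

Each $a_i$ is an affine combination of the averages $a_S$, $S\in\mathfrak S$, because

$$
a_i=|\mathcal R|a_{\mathcal R}-(|\mathcal R|-1)a_{\mathcal R\setminus\{i\}}\ \ (i\ne o),\qquad
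a_o=|\mathcal R|a_{\mathcal R}-\sum_{i\in\mathcal R\setminus\{o\}}a_i .\tag{19}
$$

So $-a_i$ lies in the affine hull of $\partial g(x^*)$, and we can write

$$
-a_i=\sum_j(e_j+\lambda_i^jd_j),
$$

with $\lambda_i^j=0$ when $d_j=0$. These coefficients are unique by linear independence. Condition (2) therefore gives $\lambda_S^j\in I_j$ for all $j$ and all $S\in\mathfrak S$.

Define

$$
\ell^{j,\lambda}(c)=t_j-g_j(x^*)-\langle e_j+\lambda d_j,x-x^*\rangle .
$$

This function is affine in $\lambda$, and it is nonnegative on $\mathcal C$ when $\lambda\in I_j$. Moreover, $\ell_i=\sum_j\ell^{j,\lambda_i^j}$.

Fix $j$, and let $\lambda^-,\lambda^+\in I_j$ be the smallest and largest values of $\lambda_S^j$ over $S\in\mathfrak S$. Choose real numbers $\gamma_i$ with

$$
\lambda_i^j=\gamma_i\lambda^++(1-\gamma_i)\lambda^- .
$$

If $\lambda^+=\lambda^-$, the identities (19) applied to $(\lambda_i^j)$ show that all $\lambda_i^j$ equal this value, and we take $\gamma_i=0$. In either situation, $0\le\gamma_S\le1$ for all $S\in\mathfrak S$. Applying (18) twice gives

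$$
\sum_{i\in\mathcal R}\ell^{j,\lambda_i^j}[z_i]=\sum_{i\in\mathcal R}\gamma_i\,\ell^{j,\lambda^+}[z_i]+\sum_{i\in\mathcal R}(1-\gamma_i)\,\ell^{j,\lambda^-}[z_i]\ge0 .
$$

Summing over $j$ completes the proof. ∎

### C. Proof of Lemma 2

Test $z$ against the point $z'\in\mathcal Z^{\rm mix}$ given by $(\mathcal R,c^*)$. All Byzantine terms of (8) vanish, since their weights $w_i'$ are zero. Rearranging $\Phi_y(z,z')\ge-\eta$ gives

$$
\sum_{i\in\mathcal R}w_i\Lambda_i\ge\alpha\sum_{i\in\mathcal R}w_i\Big(h(c_i)-h(c^*)+\langle F_i(x^*),p_i-x^*\rangle\Big)-\eta .\tag{20}
$$

Let $(a_i)$ attain the minimum that defines $\sigma^2$, and put $r_i=\nabla f_i(x^*)-a_i$. Then $\sum_i r_i=0$ and $\sum_i\|r_i\|^2=|\mathcal R|\sigma^2$. Define the affine maps

$$
\delta(c)=x-x^*,\qquad Q(c)=t_0-2\langle x,x^*\rangle+\|x^*\|^2 .
$$

On $\mathcal C$, we have $Q\ge\|\delta\|^2$. Direct expansion gives

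$$
h(c)-h(c^*)+\langle F_i(x^*),x-x^*\rangle=\frac\mu2Q(c)+\ell_i(c)+\langle r_i,\delta(c)\rangle .
$$

Put $W=\sum_{i\in\mathcal R}Q[z_i]$ and $G=\sum_{i\in\mathcal R}\langle r_i,\delta[z_i]\rangle$. By Lemma 1, inequality (20) implies

$$
\sum_{i\in\mathcal R}w_i\Lambda_i\ge\alpha\Big(\frac\mu2W+G\Big)-\eta .\tag{21}
$$

Applying (17) to $Q$ gives

$$
W\ge(|\mathcal R|-\bar b)\,Q[z_o]\ge\nu\|p_o-x^*\|^2 .\tag{22}
$$

It remains to bound $G$. If $\xi\in\mathcal K$ has first coordinate at most one, then $\|\delta[\xi]\|^2\le Q[\xi]$. This applies to both $z_i$ and $z_o-z_i$. Since $\sum_i r_i=0$, we also have

$$
G=-\sum_{i\in\mathcal R}\langle r_i,\delta[z_o-z_i]\rangle .
$$

Apply the Cauchy–Schwarz inequality to both expressions for $G$, and use (17) for the second. This yields

$$
G^2\le\sigma^2|\mathcal R|\min\{W,\ \bar bQ[z_o]\}
\le\sigma^2\Big(\bar bW+(|\mathcal R|-\bar b)\,\bar bQ[z_o]\Big)\le2\bar b\sigma^2W .
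$$

The middle step bounds a minimum by a weighted average, and the last step uses (22). Hence

$$
|G|\le\frac\mu4W+\frac{2\bar b\sigma^2}{\mu}.
$$

Substituting this bound and (22) into (21) proves (13). ∎

### D. Proof of Lemma 3

We have $\|p_i\|\le\sqrt M$ and $2\alpha L\le1/2$. Suppose that $x_{i,k}$ and all $u_{i,k}^l$ have norm at most $3\sqrt M$. Then $\|v_{i,k}\|\le\sqrt M+\frac12\cdot4\sqrt M=3\sqrt M$. By convexity, the same bounds hold at $k+1$, and by induction they hold for all $k$. Consequently,

$$
\|y_{i,k}\|\le3\sqrt M+\alpha\|\nabla f_i(0)\|+\tfrac32\sqrt M<5\sqrt M .
$$

So Step 2 leaves reliable messages unchanged.

For (14), drop the indices $i$ and $k$, and put

$$
\bar F=\frac1{q_i}\sum_lF^l(u^l),\qquad D=\frac1{q_i}\sum_l\|u^l-p\|^2 .
$$

For every vector $a$,

$$
2\langle a-p,p-x^*\rangle=\|a-x^*\|^2-\|p-x^*\|^2-\|a-p\|^2 .
$$

Average this identity over $a=x$ with weight $1-\tau$, and over $a=u^l$ with weights $\tau/q_i$. Using (9), we obtain

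$$
2\Lambda\le N-\|p-x^*\|^2-\tau D-2\alpha\langle\bar F-F(x^*),p-x^*\rangle .
$$

The sample is drawn after $p$ and $w$ are fixed, so

$$
\mathbb E_k\|v-x^*\|^2\le\|p-x^*\|^2-2\alpha\langle F(p)-\bar F,p-x^*\rangle+4\alpha^2L^2D .
$$

Add the two inequalities. Since $F$ is monotone and $4\alpha^2L^2\le\tau$, we get $\mathbb E_k\|v-x^*\|^2\le N-2\Lambda$. Convexity also gives $\|\bar x-x^*\|^2\le N$. Combining these two bounds with weights $w$ and $1-w$ proves (14). ∎

### E. Proof of Theorem 1

Define

$$
X_k=\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\mathbb E\|x_{i,k}-x^*\|^2,\qquad
U_k=\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\frac1{q_i}\sum_l\mathbb E\|u_{i,k}^l-x^*\|^2 .
$$

Let $O_k=\mathbb E\|\hat x_k-x^*\|^2$, and let $\Pi_k$ be the value of $\mathbb E\|p_o-x^*\|^2$ in iteration $k$.

We have $\bar b/|\mathcal R|\le2b/m$. Indeed, $|\mathcal R|\ge m/2$ if $b\le m/2$, and otherwise $2b/m>1$. We also have $|\mathcal R|\ge2$ and $\alpha\mu\nu/(2|\mathcal R|)\ge5\theta/2$. Put

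$$
\varepsilon=\frac{8\alpha b\sigma^2}{\mu m}.
$$

Lemmas 2 and 3, together with convexity in (10), give

$$
X_{k+1}\le(1-\theta)\Big((1-\tau)X_k+\tau U_k-\tfrac52\theta\,\Pi_k\Big)+\theta\Pi_k+\varepsilon+\eta_k .
$$

Steps 2 and 4 give

$$
O_{k+1}\le(1-\theta)O_k+\theta\Pi_k,\qquad U_{k+1}=(1-\tau)U_k+\tau X_k .
$$

By (11), $\theta\le1/20$, so $\frac52(1-\theta)\ge2$. The terms in $\Pi_k$ therefore have a nonpositive total, and

$$
X_{k+1}+O_{k+1}\le(1-\theta)\big((1-\tau)X_k+\tau U_k+O_k\big)+\varepsilon+\eta_k .
$$

Let $\chi=(1-\theta)(1+2\rho/\tau)$ and $V_k=X_k+O_k+\chi U_k$. Since $\alpha\mu\le\tau$, we have $2\rho/\tau\le1$ and $\chi\le2$. In the resulting bound on $V_{k+1}$, the coefficients are as follows.

- The coefficient of $O_k$ is $1-\theta\le1-\rho$.
- The coefficient of $X_k$ is $(1-\theta)(1-\tau)+\chi\tau=(1-3\rho)(1+2\rho)\le1-\rho$.
- The coefficient of $U_k$ is $(1-\theta)\tau+\chi(1-\tau)=\chi\big(1-\frac{2\rho}{1+2\rho/\tau}\big)\le\chi(1-\rho)$.

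Thus $V_{k+1}\le(1-\rho)V_k+\varepsilon+\eta_k$, and $V_0\le4M$. Because $4(1-\rho)+\rho\le4(1-\rho/2)$, induction gives

$$
V_k\le4M(1-\rho/2)^k+\varepsilon/\rho .
$$

Finally, $\varepsilon/\rho=120b\sigma^2/(\nu\mu^2)$ and $O_k\le V_k$. ∎

### F. Proof of Theorem 2

In each part, the algorithm is given a value of $M$ that is valid for both instances.

In parts a) and c), take $g=\iota_{[0,1]}$. Call an agent *low* if it holds $x^2/2$, and *high* if it holds $(x-m)^2/2$. A nonempty set of such agents has solution $1$ if it contains a high agent, and solution $0$ otherwise.

**a)** Let exactly $b$ agents be high, and let all agents follow the algorithm. If the high agents are Byzantine, the instance is redundant and has solution $0$. If all agents are reliable, the solution is $1$ and survives any $b-1$ deletions. The low agents are reliable in both instances and see the same execution, so they cannot converge correctly in both. The same example shows that one algorithm cannot be exact on the redundant instances for both $b-1$ and $b$.

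**b)** Let $b_1=\min\{b,\lfloor(m-1)/2\rfloor\}$. Take $g=0$ and $f_i=\frac\mu2(x-d_i)^2$. Set $d_i=d$ for $b_1$ agents and $d_i=-d$ for another $b_1$ agents. Set $d_i=0$ for the rest, which include $o$. All agents follow the algorithm.

Either nonzero group may be the Byzantine one. The two solutions are $\pm b_1d/(m-b_1)$. For $g=0$, the identities (19) show that only the zero family is absorbed. So in both instances

$$
\zeta_g^2=\zeta^2=\frac{\mu^2d^2\,b_1(m-2b_1)}{(m-b_1)^2}.
$$

Choose $d$ so that this equals $\sigma^2$. The output of $o$ has the same distribution in both instances. In one of them, its mean-square error is therefore at least

$$
\frac{b_1^2d^2}{(m-b_1)^2}=\frac{b_1}{m-2b_1}\cdot\frac{\sigma^2}{\mu^2}.
$$

If $m>2b$, the factor $b_1/(m-2b_1)$ equals $b/\nu$. Otherwise, $\nu=1$, $b_1\ge(m-2)/2\ge b/2$ and $m-2b_1\le2$, so the factor is at least $b/4$.

**c)** By Menger's theorem, some non-adjacent agents $o$ and $o'$ are separated by a set $W$ of at most $2b$ other agents. Since $b\le m-2$, we may enlarge $W$ so that $|W|\ge b$. Partition it into $W_0$ and $W_1$ with $|W_0|=b$ and $|W_1|\le b$. Let $A$ be the component of $o$ after $W$ is deleted. Consider two instances.

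- In instance 0, the Byzantine set is $W_0$, and all reliable agents are low.
- In instance 1, the Byzantine set is $W_1$, the agents in $A$ are low, and all other reliable agents are high.

Instance 1 has at least $b+1$ high agents, since they include $W_0\cup\{o'\}$. So both instances are redundant, with solutions $0$ and $1$.

Run both with the same random draws. In each execution, let the Byzantine agents send to $A$ what they send, as reliable agents, in the other execution. By induction on the rounds, the agents in $A$ see the same messages in both. So $o$ cannot converge correctly in both. ∎

### G. Proof of Theorem 3

**Part I: The instances.** Let $N=2\binom{2b}b$. Since $\binom mb/\binom{2b}b\ge(m/(2b))^b\ge2$, we have $N\le\binom mb$. Let $P\subset\mathbb R^m$ be the convex hull of all averages of $N$ distinct vectors $1_W$ with $|W|=b$. This is a zonoid trimmed region in the sense of [29].

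For each set $B$ of $b$ agents, define an instance by

$$
\mathcal B=B,\qquad g=\iota_{P_B},\qquad P_B=\operatorname{conv}(P\cup\{1_B\}),\qquad f_i(x)=\tfrac12\|x\|^2+2mb\,[x]_i .
$$

The functions $f_i$ and the parameters $\mu=L=1$ and $M=4m^2b^2$ do not depend on $B$. The Byzantine agents follow the algorithm with these functions.

Let $S\subseteq\mathcal R$ with $|\mathcal R\setminus S|\le b$. At most $N/2$ sets of size $b$ fit inside $\mathcal V\setminus S$. So every $x\in P$ satisfies $\sum_{i\in S}[x]_i\ge1/2$. Since also $x\ge0$,

$$
\langle\nabla f_S(1_B),x-1_B\rangle=\langle1_B,x\rangle-b+\frac{2mb}{|S|}\sum_{i\in S}[x]_i\ge0 .
$$

This inequality extends to $P_B$ by convexity. Hence the instance is redundant, with $x^*=1_B$.

**Part II: One query.** The proximal operator of an indicator is a projection. Fix a query $y$, and let $\pi$ be its projection onto $P$. Then $\langle y-\pi,x-\pi\rangle\le0$ for all $x\in P$.

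Say that $y$ *exposes* $B$ if $\langle y-\pi,1_B-\pi\rangle>0$. A query exposes fewer than $N$ sets, since the average of $N$ exposed vectors would be a point of $P$ violating the projection inequality. If $B$ is not exposed, that inequality holds on all of $P_B$. In that case, $\pi$ is also the projection of $y$ onto $P_B$.

**Part III: Counting.** Fix the random draws. Run the algorithm with $g=\iota_P$, and stop it if it attempts more than $K$ calls. At most $KN$ sets are exposed in this run. For every other $B$, the run on instance $B$ is identical to it.

The outputs of this run are correct for at most one $B$. Indeed, any two distinct sets $B$ and $B'$ leave a common reliable agent, and $\|1_B-1_{B'}\|\ge\sqrt2>1$. So the algorithm succeeds on at most $KN+1$ instances.

Averaging over the random draws gives $KN+1\ge\frac23\binom mb$. Since $\binom mb\ge3$, it follows that $K\ge\binom mb/(3N)$, which is the stated bound. ∎
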